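\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\spn}{span}

\title{Recovering sparse networks: Basis adaptation from the shortest possible time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many consecutive samples of one orbit are needed to recover an equation of motion with $s$ terms out of $m$ candidates. Novaes, Roque dos Santos and Pereira proved that a system with an absolutely continuous ergodic measure admits an incoherent basis that preserves sparsity, provided the active terms are known and the time series exceeds an unspecified length. For real-analytic systems we remove the first proviso and determine the length. Exactly $s+1$ samples of almost every orbit are needed to identify the equation, and $\max\{s+1,\lceil 4\eta^{-2}\ln m\rceil\}$ samples yield an adapted basis of coherence below $\eta$. No mixing is assumed, and singular measures are allowed at the cost of a sharp integer factor. For networks of phase oscillators with any coupling strength, $2s$ samples with $O(\log m)$ digits each suffice. At sufficiently weak coupling, $L_1$ minimization also succeeds with a number of samples independent of $m$.
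\end{abstract}

\section{Introduction}

In many networks each unit interacts with only a few others. Its equation of motion then has a small number $s$ of terms, although the number $m$ of candidate terms grows with the network. Sparse recovery aims to find these terms from a short time series. The difficulty is that the samples lie on a single deterministic orbit and may be very far from independent.

Novaes, Roque dos Santos and Pereira \cite{NSP} approached this problem by adapting the basis to the dynamics. Their Ergodic Coherence theorem \cite[Theorem 3]{NSP} concerns an ergodic measure with a density. It gives a basis in which the dynamics remains $s$-sparse and the data matrix has small coherence, for initial conditions in a set of measure greater than $1-\varepsilon$ and time series longer than some $n_0$. They point out two limitations. The sparse representation must be known beforehand, and the minimum amount of data is left open, since their proof depends on the speed of convergence of Birkhoff sums. Later quantitative results assume exponential mixing \cite{PSS}, which excludes quasi-periodic oscillators.

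In this work we remove both limitations for real-analytic systems, a class that contains all polynomial and trigonometric models. Our main result, Theorem~\ref{thm:main}, shows that $s+1$ samples of almost every orbit determine the active terms, and that the data alone determine an adapted basis of coherence below $\eta_0$ once their length reaches
\[
n_0=\max\{s+1,\ d(m,\eta_0)\}.
\]
Here $d(m,\eta_0)\le\lceil4\eta_0^{-2}\ln m\rceil$ is the least number of rows of \emph{any} matrix with $m$ columns and coherence below $\eta_0$. Both thresholds are exact, and neither depends on the speed of convergence of Birkhoff sums. The theorem also covers singular ergodic measures, with $n_0$ multiplied by a period that equals one for every totally ergodic measure.

We then return to the oscillator networks that motivated \cite{NSP}. For these we need no ergodic hypothesis, and we bound the effect of noise.

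\section{Network dynamics}

\subsection{Phase dynamics}

Let $\TT=\mathbb R/2\pi\mathbb Z$ and let $\jj$ be the imaginary unit. Fix a set $K\subset\mathbb Z^N$ of $m$ Fourier modes, with $\|k\|_1\le\ell$ for $k\in K$. We consider $N$ oscillators obeying
\begin{equation}\label{eq:phase}
\dot\theta_i=F_i(\theta)=\omega_i+\alpha\sum_{k\in S_i\setminus\{0\}}b_{ik}e^{\jj k\cdot\theta},\qquad \sum_k|b_{ik}|\le1,
\end{equation}
where $\alpha\ge0$, each $F_i$ is real, $0\in S_i\subset K$ and $|S_i|\le s$. Kuramoto networks of in-degree at most $D$ have this form with $s=2D+1$. Taking as modes the constant, the phases and their differences gives $\ell=2$ and $m=N^2+N+1$.

As in the simulations of \cite{NSP}, the frequency vector $\omega$ is uniformly distributed in $[0,2\pi]^N$. The network is sampled with a fixed step $h>0$, so the samples form an orbit of the time-$h$ map.

\subsection{Analytic systems}

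More generally, let $X$ be a connected, second countable, real-analytic manifold without boundary, and let $f:X\to X$ be real-analytic. The map need not be invertible. A polynomial map with a compact invariant set is included by taking $X$ to be the ambient Euclidean space. Measures are Borel probabilities, and ergodic measures are understood to be invariant. Functions take values in $\KK=\mathbb R$ or $\mathbb C$, and ``analytic'' always means real-analytic.

\section{The recovery method}

\subsection{The basis functions}

Let $\cL_0=\{\psi_1,\dots,\psi_m\}$ be analytic functions on $X$. The unknown is
\[
F=\sum_{a=1}^m c_a\psi_a ,
\]
where the number $\|c\|_0$ of nonzero coefficients is small. Typically $F$ is a coordinate of the map or of the vector field. For \eqref{eq:phase} we take $F=F_i$ and $\cL_0=\{e^{\jj k\cdot\theta}\}_{k\in K}$. Writing $x_t=f^t(x_0)$, the data from $n$ samples are
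\[
\Theta_n(\cL_0)=\frac1{\sqrt n}\big(\psi_a(x_t)\big)_{0\le t<n,\ 1\le a\le m},\qquad
v=\frac1{\sqrt n}\big(F(x_t)\big)_{0\le t<n}.
\]
We abbreviate $\Theta_n=\Theta_n(\cL_0)$, so that $\Theta_nc=v$.

\begin{definition}[Coherence]
The coherence $\eta(A)$ of a matrix with nonzero columns is the largest modulus of an inner product between two distinct normalized columns. For $\eta_0\in(0,1)$, let $d(m,\eta_0)$ be the least $d$ such that some $A\in\KK^{d\times m}$ has $\eta(A)<\eta_0$.
\end{definition}

By Hoeffding's inequality, a $d\times m$ matrix of independent signs has coherence at least $\eta_0$ with probability at most $m(m-1)e^{-d\eta_0^2/2}$. The identity matrix has coherence zero. Hence
\[
d(m,\eta_0)\le\min\{m,\lceil4\eta_0^{-2}\ln m\rceil\}.
\]

\subsection{Finding sparse solutions}

Given a measurement $\tilde v$ with $\|\tilde v-v\|_2\le\delta$, we consider the problems
\begin{align}
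&\min\|w\|_0\quad\text{subject to}\quad\|\Theta_nw-\tilde v\|_2\le\delta,\tag{$P_0$}\label{P0}\\
&\min\|w\|_1\quad\text{subject to}\quad\|\Theta_nw-\tilde v\|_2\le\delta.\tag{$P_1$}\label{P1}
\end{align}
Let $\sigma_r(A)$ be the minimum of $\|Ay\|_2$ over unit vectors with $\|y\|_0\le r$. Suppose $\|c\|_0\le s$. Since $c$ is feasible, every solution $w$ of \eqref{P0} has $\|w-c\|_0\le2s$, and therefore
\begin{equation}\label{eq:noise}
\sigma_{2s}(\Theta_n)\,\|w-c\|_2\le2\delta .
\end{equation}

\section{Examples}\label{sec:ex}

Three examples show what form a bound independent of ergodic rates must take. In each, $\omega>0$ and $\omega/2\pi$ is irrational.

\subsection{Effects of slow dynamics}

Let $f(x)=x+\omega$ on $\TT$, with normalized Lebesgue measure $\mu$ and the real basis $\cL_0=\{1,\cos x\}$. Every nonzero element of the span is a multiple of a $1$-Lipschitz function $\phi_\beta=\cos\beta+\sin\beta\cos x$. By compactness there is $\tau>0$ with $\mu(|\phi_\beta|<\tau)\le1/4$ for all $\beta$.

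Fix any basis $\cL$ of the span and suppose $n\omega\le\tau/10$. For $x_0$ in a set of measure at least $1/2$, both columns of $\Theta_n(\cL)$ make an angle at most $\arcsin(1/10)$ with the line of constant vectors. The coherence is then at least $0.98$. So a basis chosen independently of $x_0$ needs at least of order $1/\omega$ samples, and a uniform bound requires adapting the basis to the observed orbit.

\subsection{Effects of smoothness}

For the same rotation take $\cL_0=\{1,1+\chi\}$, where $\chi\ne0$ is a $C^\infty$ function whose support has measure at most $1/(2n)$. With probability at least $1/2$ the two columns of $\Theta_n$ coincide. No bound in terms of $s$, $m$ and $\eta_0$ can therefore hold in the $C^\infty$ class.

\subsection{Effects of periodicity}\label{sec:period}

On $\TT^2$ let $f(x,y)=(x+2\pi/q,y+\omega)$. Normalized length on the $q$ circles $\{2\pi t/q\}\times\TT$ is ergodic. Take
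\[
\psi_a(x,y)=\cos(ay)\,\frac1q\sum_{l=0}^{q-1}\cos(lx).
\]
These functions vanish on all the circles except $x=0$. An orbit starting on $x=2\pi/q$ produces at most $\lfloor n/q\rfloor$ nonzero rows, so $q$ samples are worth only one.

\section{Stability of sparse networks under basis extension}

\subsection{Ergodic measures obey a zero--one law}

We first show that a finite period, as in the last example, is the only complication that a singular measure can cause.

\begin{definition}
A measure $\lambda$ is irreducible if $\lambda(g=0)\in\{0,1\}$ for every analytic function $g$ on $X$.
\end{definition}

We use a standard fact \cite{Mit}. If $g\not\equiv0$ is analytic on a connected analytic manifold, its zeros are covered by countably many connected embedded analytic hypersurfaces. Indeed, we may take $g$ real. In a chart, its Taylor series is nonzero at every point, so each zero belongs to one of the hypersurfaces $\{\partial^\beta g=0,\ \nabla\partial^\beta g\ne0\}$. In particular, absolutely continuous measures on $X$ are irreducible.

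Recall also that if $\mu$ is ergodic for $f$, then it is the average of finitely many ergodic components for $f^q$. Their number divides $q$, and $f_*$ permutes them cyclically. The next lemma is an analytic counterpart of Gignac's description of ergodic measures on Noetherian spaces \cite{Gig}. We give a direct proof.

\begin{lemma}\label{lem:period}
If $\mu$ is ergodic, there is $q\ge1$ such that all ergodic components of $\mu$ for $f^q$ are irreducible.
\end{lemma}

\begin{proof}
Among the connected embedded analytic submanifolds of positive measure, choose $Z$ of least dimension. Hypersurfaces of $Z$ have measure zero, so
\begin{equation}\label{eq:Z}
g\text{ analytic and }\mu(Z\cap\{g=0\})>0\quad\Longrightarrow\quad g|_Z=0 .
\end{equation}
By Poincar\'e recurrence there is $q\ge1$ with $\mu(Z\cap f^{-q}Z)>0$. If an analytic $g$ vanishes on $Z$, then $g\circ f^q$ vanishes on $Z\cap f^{-q}Z$. Thus \eqref{eq:Z} gives
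\begin{equation}\label{eq:Z2}
g|_Z=0\quad\Longrightarrow\quad (g\circ f^q)|_Z=0 .
\end{equation}

Let $\mu_0$ be a component for $f^q$ with $\mu_0(Z)>0$, and suppose $\mu_0(g=0)>0$. By ergodicity of $\mu_0$, some $g\circ f^{qt}$ vanishes on a subset of $Z$ of positive measure. By \eqref{eq:Z} and \eqref{eq:Z2}, $g\circ f^{qt'}$ vanishes on all of $Z$ for every $t'\ge t$. Birkhoff's theorem at a $\mu_0$-typical point of $Z$ now gives $\mu_0(g=0)=1$. So $\mu_0$ is irreducible. The other components have the form $f^l_*\mu_0$, and they are irreducible because $f^l_*\mu_0(g=0)=\mu_0(g\circ f^l=0)$.
\end{proof}

\begin{definition}[Period]
The period of $(f,\mu)$ is the least $q$ allowed in Lemma~\ref{lem:period}.
\end{definition}

The period does not depend on the basis functions. It equals one if $\mu$ is absolutely continuous, as assumed in \cite{NSP}. It also equals one if $\mu$ is totally ergodic, that is, ergodic for every power of $f$, since $\mu$ is then its own only component. This includes all mixing measures.

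\subsection{Short orbits detect every linear relation}

Given analytic functions $g_1,\dots,g_r$, put $\Psi=(g_1,\dots,g_r)$ and
\[
V_n(x)=\spn\{\Psi(f^tx):0\le t<n\}\subset\KK^r .
\]
For an irreducible measure, once these spaces stop growing they never grow again. This is a measure-theoretic form of the classical Casoratian criterion for linear dependence.

\begin{lemma}\label{lem:rank}
Let $\lambda$ be irreducible with $f_*\lambda\ll\lambda$. For $\lambda$-almost every $x$ we have $V_r(f^tx)=V_r(x)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Each minor of the matrix with rows $\Psi(f^tx)$, $t<n$, is analytic in $x$. It vanishes almost everywhere or almost nowhere, so $\dim V_n$ is almost everywhere a constant $d_n$. Since $0=d_0\le\dots\le d_{r+1}\le r$, there is $n\le r$ with $d_n=d_{n+1}$.

Both $V_n(x)$ and $V_n(fx)$ are contained in $V_{n+1}(x)$. As $f_*\lambda\ll\lambda$, the three spaces have the same dimension almost everywhere. Hence
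\[
V_n(x)=V_{n+1}(x)=V_n(fx)
\]
almost everywhere, and thus at every point of almost every orbit. Along such an orbit $V_n$ is constant and contains all values of $\Psi$. Since $r\ge n$, it coincides with $V_r$.
\end{proof}

\begin{proposition}\label{prop:rel}
Let $\mu$ be ergodic with period $q$, and let $g_1,\dots,g_r$ be analytic. For $\mu$-almost every $x_0$, every linear combination of $g_1,\dots,g_r$ that vanishes at $x_0,\dots,x_{qr-1}$ vanishes $\mu$-almost everywhere.
\end{proposition}

\begin{proof}
Let $\mu_b$ be a component of $\mu$ for $f^q$. By Lemma~\ref{lem:rank} applied to $(f^q,\mu_b)$, the space $\spn\{\Psi(f^{qt}x):0\le t<r\}$ is an invariant measurable function of $x$. It therefore equals a fixed space $V^b$ for $\mu_b$-almost every $x$. In particular $\Psi\in V^b$ almost everywhere for $\mu_b$.

For $\mu$-almost every $x_0$, the points $x_0,\dots,x_{q-1}$ include such a typical point for each component. Hence $V_{qr}(x_0)$ contains every $V^b$. A linear form vanishing on $V_{qr}(x_0)$ then vanishes on $\Psi(x)$ for $\mu$-almost every $x$.
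\end{proof}

\subsection{Basis adaptation at the optimal length}

The closest quantitative result is due to Pereira, Roque dos Santos and van Strien \cite{PSS}. For exponentially mixing networks whose invariant measure is close to a product, they prove robust $L_1$ recovery with a length quadratic in the degree and logarithmic in the network size. Krahmer, K\"uhn and Sissouno \cite{KKS} give a bound nearly linear in $s\log m$ for circle maps, with samples distributed according to an invariant density bounded below.

Analyticity has been used before in identification. Sontag \cite{Son} showed that $2r+1$ generic experiments identify $r$ parameters, and Alberti et al.\ \cite{APSS} obtain $2s+1$ independent measurements for sparse analytic models. Boull\'e et al.\ \cite{BHOT} proved that either no input or almost every input identifies an analytic system. Shumaylov et al.\ \cite{Shu} characterize when a whole trajectory determines an analytic vector field. The counts $s+1$ and $2s$ are classical for generic measurement matrices \cite[Section 2.2]{FR}. We show that consecutive points of one ergodic orbit attain these counts, with no genericity assumption on the map.

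\emph{Drawback.} Unlike \cite{NSP}, we assume analyticity and let the basis depend on the observed orbit segment. Section~\ref{sec:ex} shows that smoothness would not suffice and that a basis independent of the orbit would not either. We also find the active terms through \eqref{P0}, which takes $O(m^s)$ linear solves, and short time series amplify noise. The gain over \cite{PSS} is thus in the length and the dynamical hypotheses, and we claim none in running time or noise tolerance. Theorems~\ref{thm:osc} and~\ref{thm:L1} address these two issues for oscillators.

\begin{theorem}[Ergodic coherence at the optimal length]\label{thm:main}
Let $f$ be analytic and let $\mu$ be ergodic with period $q$. Let $\cL_0$ consist of $m$ analytic functions that are linearly independent modulo $\mu$-null sets, and let $\|c\|_0=s$ with $1\le s<m$. There is a set $G$ with $\mu(G)=1$ such that the following holds for all $x_0\in G$ and $\eta_0\in(0,1)$.
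\begin{itemize}
\item[(i)] If $n\ge q(s+1)$, then $c$ is the unique solution of \eqref{P0} with $\delta=0$.
\item[(ii)] If $n\ge n_0:=q\max\{s+1,d(m,\eta_0)\}$, then from $\Theta_n$ and $v$ alone one can construct a basis $\cL$ of $\spn\cL_0$ such that $\eta(\Theta_n(\cL))<\eta_0$ and $F$ has at most $s$ nonzero coefficients in $\cL$.
\item[(iii)] If $q=1$, both thresholds are exact. The conclusion of (i) fails for every $1\le n\le s$, and no basis has coherence below $\eta_0$ when $n<d(m,\eta_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:rel} to each subfamily of $\{F,\psi_1,\dots,\psi_m\}$, and let $G$ be the intersection of the resulting sets. By independence of $\cL_0$, every $x_0\in G$ has the following property, which is all that we use.
\begin{itemize}
\item[(R)] A combination of at most $r$ of the functions $F,\psi_1,\dots,\psi_m$ that vanishes at $x_0,\dots,x_{qr-1}$ is the zero element of $\spn\cL_0$.
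\end{itemize}
In particular, any $r$ columns of $\Theta_n$ are independent when $n\ge qr$.

\emph{Step 1: Identification.} Let $n\ge q(s+1)$, and suppose $\Theta_nw=v$ with $\|w\|_0\le s$. The function $F-\sum_aw_a\psi_a$ vanishes at all sampled points. Counting $F$ as a single function, it is a combination of at most $s+1$ functions. By (R) it is zero, so $w=c$. This proves (i).

\emph{Step 2: Basis adaptation.} Let $n\ge n_0$, and denote the columns of $\Theta_n$ by $A_1,\dots,A_m$ and its rank by $\rho$. By (R), $\rho\ge\max\{s+1,d(m,\eta_0)\}$. Step 1 finds the support of $c$ from the data, and the corresponding columns are independent. Reorder $\cL_0$ so that the support is $\{1,\dots,s\}$ and $A_1,\dots,A_\rho$ form a basis of the column space $Y$.

Choose unit vectors $u_1,\dots,u_m\in Y$ with coherence below $\eta_0$. This is possible because $\rho\ge d(m,\eta_0)$. The inequality is strict, so after a small perturbation $u_1,\dots,u_\rho$ are independent. After applying an isometry of $Y$, we also have
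\begin{equation}\label{eq:flag}
\spn\{u_1,\dots,u_s\}=\spn\{A_1,\dots,A_s\}.
\end{equation}
Let $J:Y\to\spn\{\psi_1,\dots,\psi_\rho\}$ be the linear isomorphism with $JA_a=\psi_a$ for $a\le\rho$. Define $\cL=\{\phi_1,\dots,\phi_m\}$ by
\[
\phi_a=Ju_a\quad(a\le\rho),\qquad \phi_a=\psi_a+J(u_a-A_a)\quad(a>\rho).
\]
The change of basis is block triangular with invertible diagonal blocks. Sampling $Jy$ along the orbit, with the factor $n^{-1/2}$, returns $y$. So the columns of $\Theta_n(\cL)$ are exactly $u_1,\dots,u_m$.

\emph{Step 3: Sparsity.} Applying $J$ to \eqref{eq:flag} shows that $\phi_1,\dots,\phi_s$ and $\psi_1,\dots,\psi_s$ have the same span. This span contains $F$, which proves (ii).

\emph{Step 4: Optimality.} Let $q=1$ and $1\le n\le s$. Since $s<m$, we can choose $n$ columns while omitting an index in the support of $c$. By (R) they span $\KK^n$. Hence $\Theta_nw=v$ for some $w\ne c$ with $\|w\|_0\le s$. The assertion on coherence follows from the definition of $d(m,\eta_0)$.
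\end{proof}

\begin{remark}
The factor $q$ cannot be reduced. The system of Section~\ref{sec:period} has period $q$. Its nonzero rows are samples of an irrational rotation of the circle $x=0$, to which (iii) applies.
\end{remark}

\subsection{Sparse solutions are stable under unlimited extension}

The stability result \cite[Corollary 1]{NSP} adjusts $n_0$ when the basis is enlarged. Here one fixed time series serves for all extensions.

\begin{coro}[Stability under basis extension]
In the setting of Theorem~\ref{thm:main}, let $\cL_\infty\supset\cL_0$ be a countable family of analytic functions, linearly independent modulo $\mu$-null sets. For almost every $x_0$, every $n\ge q(s+1)$ and every finite $\cL'$ with $\cL_0\subset\cL'\subset\cL_\infty$, the unique sparsest solution of $\Theta_n(\cL')w=v$ is $(c,0)$. If $n\ge2qs$, then also $\sigma_{2s}(\Theta_n(\cL'))>0$, so \eqref{eq:noise} bounds the error under noise.
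\end{coro}

\begin{proof}
Intersect the sets $G$ for the countably many choices of $\cL'$, and use (i) and (R).
\end{proof}

If we only ask for small coherence on average, no search for the support is needed.

\begin{coro}[Adaptation without the support]
In the setting of Theorem~\ref{thm:main}, let $\KK=\mathbb R$, $q=1$, $x_0\in G$ and $n\le m$. There is an invertible matrix $P$, depending only on $\Theta_n$, such that the normalized columns $u_a$ of $P\Theta_n$ satisfy
\[
\frac1{m-1}\sum_{a'\ne a}\langle u_a,u_{a'}\rangle^2=\frac{m-n}{n(m-1)}\le\frac1n\qquad\text{for every }a .
\]
Multiplying the equations by $P$ and normalizing the columns preserves the support of every solution.
\end{coro}

\begin{proof}
Forster's theorem \cite{For} states that if any $n$ of $m\ge n$ vectors in $\mathbb R^n$ are independent, then their normalized images under a suitable invertible map satisfy $\sum_au_au_a^{\mathsf T}=(m/n)I$. It applies by (R). Evaluate this quadratic form at $u_a$.
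\end{proof}

\subsection{Oscillator networks are recovered at any coupling}

The network \eqref{eq:phase} may phase lock, and the Fourier modes may then be dependent modulo its invariant measures. We use the randomness of the frequencies instead. For distinct $k_1,\dots,k_r\in K$ and a fixed initial condition, let
\[
\Delta(\omega)=\det\big(e^{\jj k_a\cdot\theta(th)}\big)_{0\le t<r,\ 1\le a\le r}.
\]

\begin{proposition}\label{prop:small}
Let $r\ge2$ and $\alpha\le\alpha_0$. There are $C_1,\gamma>0$, depending only on $r,s,\ell,h,\alpha_0$, such that
\[
\mathbb P(|\Delta(\omega)|<\tau)\le C_1\tau^\gamma\qquad\text{for all }\tau>0 .
\]
\end{proposition}

The proof is given in Appendix~\ref{app}. The constants do not depend on $N$, the graph or the initial condition, and $\alpha_0$ may be large.

\begin{theorem}[Recovery at any coupling]\label{thm:osc}
For all $s,\ell,h,\alpha_0$ there is $C>0$ such that every network \eqref{eq:phase} with $\alpha\le\alpha_0$ and $m\ge2s$ has the following properties.
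\begin{itemize}
\item[(i)] Fix any initial condition and $\varepsilon\in(0,1)$, and take $n=2s$. With probability at least $1-\varepsilon$ over $\omega$,
\[
\sigma_{2s}(\Theta_n)\ge(\varepsilon/m)^C .
\]
On this event, for all nodes at once, every solution of \eqref{P0} satisfies $\|w-c\|_2\le2(m/\varepsilon)^C\delta$.
\item[(ii)] For Lebesgue almost every $(\omega,\theta(0))$, the conclusions of Theorem~\ref{thm:main} hold with $q=1$ for every $F_i$, with $s$ replaced by its number of nonzero coefficients.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), take $r=2s$ and define $\tau$ by $m^rC_1\tau^\gamma=\varepsilon$. By Proposition~\ref{prop:small}, with probability at least $1-\varepsilon$ every choice of $r$ modes has $|\Delta|\ge\tau$. An $r\times r$ matrix with entries of modulus one has norm at most $r$. Its least singular value is thus at least $|\Delta|/r^{r-1}$, and so $\sigma_r(\Theta_r)\ge\tau/r^r$. Since $\varepsilon/m\le1/2$, this is at least $(\varepsilon/m)^C$ for a suitable $C$. Now use \eqref{eq:noise}.

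For (ii), take $r=m$ in Proposition~\ref{prop:small} and let $\tau\to0$. By Fubini's theorem, $\Theta_m$ is invertible for almost every $(\omega,\theta(0))$. For each $\omega$ the time-$h$ map is an analytic diffeomorphism, so Lemma~\ref{lem:rank} applies to Lebesgue measure on $\TT^N$. Thus, almost surely, a combination of $r$ of the functions $F_i,\psi_1,\dots,\psi_m$ that vanishes at the first $r$ points vanishes on the whole orbit. It is then zero because $\Theta_m$ is invertible. This is property (R) with $q=1$.
\end{proof}

For fixed accuracy and failure probability, $O(\log m)$ digits per sample therefore suffice. This remains true when the phases are measured with error $\delta$, since each column of $\Theta_n$ then moves by at most $\ell\delta$. Some power of $m$ in (i) is unavoidable: for fixed $n$, the pigeonhole principle on $\TT^n$ gives two columns at distance $O(m^{-1/n})$.

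\subsection{$L_1$ needs no adaptation at weak coupling}

The last observation also shows that, for fixed $n$, the coherence of the Fourier basis tends to one as $m$ grows. Nevertheless \eqref{P1} succeeds in this basis when the coupling is weak enough. We deduce this by a perturbation argument from the super-resolution certificate of Cand\`es and Fernandez-Granda.

\begin{lemma}[{\cite[Proposition 2.1 and Lemma 2.5]{CF1}; see also \cite[Lemma 2.4]{CF2}}]\label{lem:CF}
There is an absolute constant $\kappa_0\in(0,1)$ with the following property. Let $p\ge128$ be an integer, and let the points of $\Xi\subset\mathbb R/\mathbb Z$ be at mutual distance at least $2.5/p$. Any values of modulus one on $\Xi$ are interpolated by a polynomial $Q(\xi)=\sum_{|l|\le p}Q_le^{2\pi\jj l\xi}$ satisfying
\[
|Q(\xi)|\le1-\kappa_0\min\{1,p^2\operatorname{dist}(\xi,\Xi)^2\}\qquad\text{for all }\xi .
\]
\end{lemma}

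\begin{theorem}[Convex recovery]\label{thm:L1}
Let $h\le1$ and $\varepsilon\in(0,1)$. Put $p=\max\{128,\lceil10s^2/(\varepsilon h)\rceil\}$ and $n=2p+1$, and assume
\[
\alpha\le\frac{\kappa_0}{6\ell n^{3/2}m^2}.
\]
Fix a node $i$. With probability at least $1-\varepsilon$ over $\omega$, for every initial condition, every solution of \eqref{P1} satisfies
\[
\|w-c\|_1\le12\kappa_0^{-1}\sqrt n\,m^2\delta .
\]
In particular, recovery is exact when $\delta=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: Separation.} Put $\xi_k=h\,k\cdot\omega/2\pi$. For $k\ne k'$, condition on all frequencies except one at which $k$ and $k'$ differ. Then $\xi_k-\xi_{k'}$ is uniform on an interval of length at least $h$. Its distance to $\mathbb Z$ is at most $x$ with probability at most $2x(1+1/h)\le4x/h$.

Use $x=\varepsilon h/(4s^2)$ for the unordered pairs in $S_i$, and $x=\varepsilon h/(8sm)$ for the pairs in $S_i\times K$. Outside an event of probability $\varepsilon$, the points $\xi_k$, $k\in S_i$, are $2.5/p$-separated modulo one, and each is at distance at least $1/(pm)$ from every other $\xi_{k'}$.

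\emph{Step 2: Certificates.} Let $S\subset S_i$ be the support of $c$ and put $\beta=\kappa_0/m^2$. Let $A$ be the data matrix of the uncoupled motion $\theta(0)+t\omega$. Up to a factor of modulus one, its column $A_k$ is $n^{-1/2}(e^{2\pi\jj l\xi_k})_{|l|\le p}$. Given numbers $(z_k)_{k\in S}$ of modulus one, Lemma~\ref{lem:CF} therefore provides a linear form $\Lambda$, with coefficients $\sqrt n\,Q_l$, such that
\[
\Lambda(A_k)=z_k\quad(k\in S),\qquad|\Lambda(A_k)|\le1-\beta\quad(k\notin S),\qquad\|\Lambda\|\le\sqrt n .
\]
The last bound follows from Parseval's identity and $|Q|\le1$.

Let $y=w-c$ and take $z_k=\overline{c_k}/|c_k|$. The inequality $\|c+y\|_1\le\|c\|_1$ gives $\operatorname{Re}\sum_{k\in S}z_ky_k\le-\|y_{S^c}\|_1$. Hence $\operatorname{Re}\Lambda(Ay)\le-\beta\|y_{S^c}\|_1$, and
\[
\beta\|y_{S^c}\|_1\le\sqrt n\,\|Ay\|_2 .
\]
Choosing instead $z_k$ with $z_ky_k=|y_k|$ gives $\|y_S\|_1\le\sqrt n\|Ay\|_2+\|y_{S^c}\|_1$. Together these yield $\|y\|_1\le3\beta^{-1}\sqrt n\|Ay\|_2$.

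\emph{Step 3: Coupling.} During the observation each phase differs from its uncoupled value by at most $\alpha nh\le\alpha n$. So corresponding columns of $A$ and $\Theta_n$ differ by at most $\ell\alpha n$ in norm. As $\|\Theta_ny\|_2\le2\delta$, we obtain
\[
\|y\|_1\le3\beta^{-1}\sqrt n\,(2\delta+\ell\alpha n\|y\|_1)\le6\beta^{-1}\sqrt n\,\delta+\tfrac12\|y\|_1,
\]
which is the claim.
\end{proof}

Replacing $\varepsilon$ by $\varepsilon/N$ recovers all nodes at once from $O(Ns^2/(\varepsilon h))$ samples. For bounded degree and sufficiently weak coupling, this confirms the heuristic in \cite{NSP} that $L_1$ recovery needs only $O(N)$ samples, whereas least squares needs at least $m$, which is of order $N^2$.

\section{Conclusions}

For analytic ergodic systems, the amount of exact data needed for sparse recovery does not depend on the speed of convergence of Birkhoff sums. Up to a period, which is one for absolutely continuous and for mixing measures, $s+1$ samples identify the equation of motion however far the basis is extended. The data also yield an adapted basis as soon as there are enough rows for the desired coherence to be possible at all.

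For oscillator networks the recovery tolerates polynomially small noise at every coupling strength. Our convex guarantee requires $\alpha$ of order $m^{-2}$, and we do not know whether $L_1$ minimization has a comparable guarantee when the coupling is independent of the network size.

\appendix

\section{Proof of Proposition~\ref{prop:small}}\label{app}

All constants below depend only on $r,s,\ell,h,\alpha_0$. Put $T=rh$. We move boundedly many frequencies along a line. Far out on this line the relevant oscillators decouple and $|\Delta|$ takes a value at least $1/2$. Analyticity carries this information back to $[0,2\pi]^N$.

\emph{Step 1: A direction.} Let $U$ be the union of the supports of $k_1,\dots,k_r$, so that $|U|\le r\ell$. Let $\mathcal F$ consist of the differences $k_a-k_{a'}$, $a<a'$, and the nonzero modes in $\bigcup_{i\in U}S_i$. Then $|\mathcal F|\le B:=r^2+r\ell s$, and the union $W$ of the supports of its elements has size at most $2\ell B$.

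For uniformly random $u\in\{0,\dots,B\}^W$, each equation $k\cdot u=0$, $k\in\mathcal F$, has probability at most $1/(B+1)$. So we can fix $u$ such that $k\cdot u$ is a nonzero integer for all $k\in\mathcal F$. Extend $u$ by zero, fix any $\omega^0\in[0,2\pi]^N$, and set
\[
g(z)=\Delta(\omega^0+zu).
\]

\emph{Step 2: Holomorphic extension.} Solve \eqref{eq:phase} with frequencies $\omega^0+zu$, where $|\operatorname{Im}z|<\rho$, and put $y(t)=\|\operatorname{Im}\theta(t)\|_\infty$. While $\ell y\le1$, each coupling term differs from its real value at $\operatorname{Re}\theta$ by at most $\alpha_0(e^{\ell y}-1)\le2\alpha_0\ell y$. Gronwall's inequality gives
\[
y(t)\le B\rho Te^{2\alpha_0\ell T}\qquad(0\le t\le T).
\]
Choose $\rho$ so that the right side equals $1/(2\ell)$. The solution then remains in a region where the vector field is bounded, exists on $[0,T]$, and is holomorphic in $z$. Hence $g$ is holomorphic on the strip $|\operatorname{Im}z|<\rho$, and there $|g|\le M:=r!\,e^r$.

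\emph{Step 3: A large value.} Let $z>0$, $i\in U$ and $k\in S_i\setminus\{0\}$. We have $k\cdot\theta(t)=z(k\cdot u)t+\chi(t)$ with $|\dot\chi|\le\ell(2\pi+\alpha_0)$. Since $|k\cdot u|\ge1$, integration by parts gives
\[
\Big|\int_0^te^{\jj k\cdot\theta(t')}\,dt'\Big|\le\frac{2+T\ell(2\pi+\alpha_0)}{z}\qquad(0\le t\le T).
\]
So each $\theta_i$, $i\in U$, is within $O(1/z)$ of its uncoupled motion. The determinant involves only these phases. Therefore $|g(z)-g_0(z)|\le C_2/z$, where $g_0$ is the determinant for $\alpha=0$. By Vandermonde's formula,
\[
|g_0(z)|=\prod_{a<a'}\Big|2\sin\Big(\frac h2(k_a-k_{a'})\cdot(\omega^0+zu)\Big)\Big| .
\]
When $z$ increases by $2\pi/h$, each argument changes by a nonzero integer multiple of $\pi$. Since $\int_0^\pi\ln|2\sin x|\,dx=0$, the mean of $\ln|g_0|$ over $[2C_2,2C_2+2\pi/h]$ is zero. This interval thus contains a point $z_*$ with $|g_0(z_*)|\ge1$, and then $|g(z_*)|\ge1/2$.

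\emph{Step 4: Small values are rare.} We use the classical argument behind Cartan's estimate. The map $\zeta=\tanh(\pi(z-z_*)/(4\rho))$ sends the strip conformally onto the unit disc, and $z_*$ to $0$. It sends $[-2\pi,2\pi]$ into a disc $|\zeta|\le R<1$, and both $R$ and the bi-Lipschitz constant on this interval are uniform. Regard $g$ as a function of $\zeta$ and put $R'=(1+R)/2$.

By Jensen's formula, the number of zeros $\zeta_l$ of $g$ in $|\zeta|<R'$, with multiplicity, is at most a constant $p_0\ge1$. Write
\[
g(\zeta)=g_1(\zeta)\prod_l\frac{R'(\zeta-\zeta_l)}{R'^2-\overline{\zeta_l}\zeta}.
\]
In $|\zeta|<R'$ the function $g_1$ has no zeros and satisfies $|g_1|\le M$ and $|g_1(0)|\ge1/2$. Harnack's inequality for $\ln(M/|g_1|)$ gives $|g_1|\ge c_1>0$ on $|\zeta|\le R$. On that disc we get $|g(\zeta)|\ge c_1\prod_l(|\zeta-\zeta_l|/2)$. If $|g(\zeta)|<\tau<c_1$, then $\zeta$ is within $2(\tau/c_1)^{1/p_0}$ of a zero. With $\gamma=1/p_0$, it follows that
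\begin{equation}\label{eq:line}
\operatorname{Leb}\{z\in[-2\pi,2\pi]:|g(z)|<\tau\}\le C_3\tau^\gamma .
\end{equation}
Enlarging $C_3$ makes this valid for all $\tau>0$.

\emph{Step 5: Integration.} Fix the frequencies outside $W$. If a line parallel to $u$ meets the cube $[0,2\pi]^W$ at $\omega^0$, its intersection with the cube lies in $\{\omega^0+zu:|z|\le2\pi\}$, because $u$ is a nonzero integer vector. Both $\|u\|_2$ and the volume of the projection of the cube onto $u^\perp$ are bounded by constants. Integrating \eqref{eq:line} over these lines, and then over the remaining frequencies, proves the proposition. \qed

\begin{thebibliography}{99}

\bibitem{NSP} M. Novaes, E. Roque dos Santos and T. Pereira, Recovering sparse networks: Basis adaptation and stability under extensions, \emph{Physica D} 424 (2021), 132895.

\bibitem{PSS} T. Pereira, E. Roque dos Santos and S. van Strien, Robust reconstruction of sparse network dynamics, arXiv:2308.06433.

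\bibitem{Mit} B. Mityagin, The zero set of a real analytic function, arXiv:1512.07276.

\bibitem{Gig} W. Gignac, Measures and dynamics on Noetherian spaces, arXiv:1202.0793.

\bibitem{KKS} F. Krahmer, C. K\"uhn and N. Sissouno, Predicting sparse circle maps from their dynamics, arXiv:1911.06312.

\bibitem{Son} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, \emph{J. Nonlinear Sci.} 12 (2002), 553--583.

\bibitem{APSS} G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria, Analytic inverse problems with finitely many random measurements, arXiv:2608.14324.

\bibitem{BHOT} N. Boull\'e, D. Halikias, S. E. Otto and A. Townsend, One-shot identification of analytic systems, arXiv:2611.30470; announced in arXiv:2607.15832.

\bibitem{Shu} Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh and C.-B. Sch\"onlieb, When is a system discoverable from data? Discovery requires chaos, arXiv:2511.08860.

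\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{For} J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002), 612--625.

\bibitem{CF1} E. J. Cand\`es and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, \emph{Comm. Pure Appl. Math.} 67 (2014), 906--956.

\bibitem{CF2} E. J. Cand\`es and C. Fernandez-Granda, Super-resolution from noisy data, \emph{J. Fourier Anal. Appl.} 19 (2013), 1229--1254.

\end{thebibliography}

\end{document}
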